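# A Phase Transition for Baseline Bootstrapping on Large Random MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe Policy Improvement with Baseline Bootstrapping (SPIBB) and its successors are evaluated on small random MDPs with one goal state. This paper asks what happens on such MDPs when the number $n$ of states grows. We first solve the planning problem. The best performance in each SPIBB policy class is $n^{-1/\theta+o(1)}$ for a typical goal and $n^{-1/\theta-1/\kappa+o(1)}$ for the hardest reachable goal, with explicit $\theta$ and $\kappa$. We then study learning from a constant number of samples per state-action pair, with a baseline and sample counts that are independent of the transitions. An explicit reproduction number $R_0$ decides the outcome. If $R_0>1$, SPIBB multiplies the mean performance of the baseline by a positive power of $n$. If $R_0\le1$, no algorithm obeying the same constraint does. A smoothed version of SPIBB attains the best possible exponent. In particular, there are dataset sizes at which $\Pi_{\le b}$-SPIBB is polynomially better than every algorithm constrained to $\Pi_b$.

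## 1. Introduction

Before replacing a deployed policy, one wants to know whether the new policy can be worse, and whether the data suffice to make it much better. The theory of Safe Policy Improvement mostly addresses the first point. For the second, it relies on experiments.

Laroche et al. (2019) introduced SPIBB, which restricts changes to the baseline on the state-action pairs observed fewer than $N_\wedge$ times. They also introduced a benchmark of sparse random MDPs whose only reward is at the state that is hardest to reach. Later work adopted it (Nadjahi et al., 2019; Simão et al., 2020). These MDPs have a few dozen states. We ask how they behave when they are large: *how much can be gained over the baseline, and how much data does SPIBB need to gain it?*

Section 2 gives the model and the results. We compute the exponent of the optimal performance, with and without the SPIBB constraints. We then compute the best exponent that any batch algorithm can reach, and locate the exact dataset size at which SPIBB starts to gain a polynomial factor. The threshold $N_\wedge$ remains constant throughout, as it does in practice. The section ends with a comparison to earlier work.

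Section 3 evaluates the formulas at the parameters of the benchmark, and Section 4 concludes. All proofs are in the appendix.

## 2. Baseline Bootstrapping on Random MDPs

There are $n$ states, $A\ge2$ actions, a connectivity $K\ge2$, and a discount factor $\gamma\in(0,1)$. Only $n$ grows, and *whp* means with probability tending to one.

Each state $x$ has $d=AK$ outgoing *edges* $e=(x,a,i)$, $1\le i\le K$. Their heads $\sigma(e)$ are independent uniform states. Action $a$ in state $x$ follows edge $e=(x,a,i)$ with probability $p(e)$. The vectors $p(x,a,\cdot)$ are independent and uniform on the simplex, as is usual for Garnet MDPs (Archibald et al., 1995; Bhatnagar et al., 2009).

The agent starts at $x_0$. Entering the goal $y\ne x_0$ gives reward 1 and ends the episode. There is no other reward. We write $\rho(\pi)$ for the expected discounted return of a stationary policy $\pi$.

The dataset contains $N(x,a)$ independent transitions from each pair $(x,a)$, and $k(e)$ of them follow edge $e$. We assume that:

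- the pairs $(\pi_b(\cdot|x),N(x,\cdot))$ are i.i.d. across states, with a law that does not depend on $n$;
- they are independent of $\sigma$ and $p$;
- the baseline probabilities $\pi_b(a|x)$ are bounded below by a positive constant.

The main example is a uniform baseline with Poisson counts.

### 2.1 Policy classes and caps

Let $\mathfrak B=\{(x,a):N(x,a)<N_\wedge\}$. Policies in $\Pi_b$ equal $\pi_b$ on $\mathfrak B$, policies in $\Pi_{\le b}$ are at most $\pi_b$ on $\mathfrak B$, and $\Pi$ is unconstrained. We fix a class $\Pi'$ among these and $\{\pi_b\}$. It enters the results only through its *caps* $c(x,a)=\max_{\pi\in\Pi'}\pi(a|x)$:

| Class $\Pi'$ | cap on $\mathfrak B$ | cap outside $\mathfrak B$ |
|---|---|---|
| $\{\pi_b\}$ | $\pi_b(a\vert x)$ | $\pi_b(a\vert x)$ |
| $\Pi_b$ | $\pi_b(a\vert x)$ | $\sum_{a':(x,a')\notin\mathfrak B}\pi_b(a'\vert x)$ |
| $\Pi_{\le b}$ | $\pi_b(a\vert x)$ | $1$ |
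| $\Pi$ | $1$ | $1$ |

In each class, a greedy policy gives its full cap to an action that is the unique maximizer of $Q(x,\cdot)$.

The weight of an edge $e=(x,a,i)$ is $w(e)=\gamma\,c(x,a)\,p(e)$. For any edge weights $u$, define
$$m_u(t)=\mathbb E\sum_{e:\,u(e)>0}u(e)^t,$$
where the sum runs over the edges of one state. Since $p(e)$ has law $\mathrm{Beta}(1,K-1)$,
$$m_w(t)=\frac{\gamma^t\,K!}{(t+1)\cdots(t+K-1)}\;\mathbb E\sum_a c(x,a)^t\qquad(t>-1).$$

### 2.2 Planning

Let $\nu\in(0,1)$ solve $\nu=e^{-d(1-\nu)}$. Then $d\nu<1$, and $\nu<0.02$ because $d\ge4$. There are unique $\theta>0$ and $\kappa\in(0,1)$ such that
$$m_w(\theta)=1,\qquad \nu\,m_w(-\kappa)=1.\tag{1}$$

**Theorem 1 (Optimal performance).** *Let $\rho^*(y)$ be the $\Pi'$-optimal performance in the true MDP with goal $y$. Whp, $(1-\nu+o(1))n$ goals are reachable from $x_0$, and:*

*(a) all but $o(n)$ of them satisfy $\rho^*(y)=n^{-1/\theta+o(1)}$;*

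*(b) the minimum of $\rho^*(y)$ over them is $n^{-1/\theta-1/\kappa+o(1)}$.*

The theorem also holds if each action has $K$ distinct successors, since this amounts to conditioning on an event of probability bounded away from zero.

The proof shows that a controller gains only a factor $n^{o(1)}$ over following the single heaviest path. This requires an upper bound that holds for all policies at once. We obtain it by showing that any two states are joined by a bounded number of sufficiently heavy paths.

### 2.3 Learning

The goal $y$ is now a fixed state, and the *mean performance* $\mathbb E\rho$ averages over the MDP and the dataset. We consider two estimates of $p$. Both are zero when $k(e)=0$, and otherwise
$$\hat p(e)=\frac{k(e)}{N(x,a)},\qquad \bar p(e)=\frac{k(e)+1}{N(x,a)+K}.$$
Missing probability mass ends the episode without reward. An unobserved pair therefore receives the lowest possible value, zero.

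Planning in a model means running policy iteration over $\Pi'$ to convergence, with arbitrary tie-breaking. Planning in $\hat p$ is $\Pi_b$-SPIBB, $\Pi_{\le b}$-SPIBB or Basic RL, depending on $\Pi'$. We call planning in $\bar p$ the *smoothed* version.

Set $\hat w=\gamma c\hat p$ and $\bar w=\gamma c\bar p$. On observed edges, $\bar p$ is the posterior mean of $p$. The *reproduction number* is
$$R_0=m_{\bar w}(1)=\gamma\,\mathbb E\sum_a c(x,a)\,\phi(N(x,a)),\qquad \phi(N)=1-\frac{K(K-1)}{(N+K)(N+K-1)}.\tag{2}$$
Here $\phi(N)=1-K\,\mathbb E[p(1-p)^N]$ is the expected probability mass of the edges seen in $N$ samples. Informally, $R_0$ is the factor by which the total discounted flow that can be steered to the goal grows with each step backwards along observed edges.

If $R_0>1$, let $\bar\theta>1$ solve $m_{\bar w}(\bar\theta)=1$. Otherwise let $\bar\theta=1$.

**Theorem 2 (Limit of batch learning).** *Every algorithm that maps the dataset, the baseline and the goal to a policy in $\Pi'$ satisfies*
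$$\Omega(1/n)\le\mathbb E\rho\le n^{-1/\bar\theta+o(1)}.$$

**Theorem 3 (Gain of SPIBB).** *Suppose that $R_0>1$.*

*(a) Planning in $\bar p$ gives $\mathbb E\rho=n^{-1/\bar\theta+o(1)}$.*

*(b) Planning in $\hat p$ gives $\mathbb E\rho\ge n^{-1+s/\hat\theta-o(1)}$, where $\hat\theta>1$ and $s>0$ solve $m_{\hat w}(\hat\theta)=1$ and $\mathbb E\sum_e w(e)\hat w(e)^s=1$.*

For $\Pi'=\{\pi_b\}$ we have $R_0\le\gamma$, so the baseline has mean performance $n^{-1+o(1)}$. The two theorems therefore give the following.

**Corollary 1 (Phase transition).** *SPIBB improves the mean performance of the baseline by a factor $n^{\Omega(1)}$ if and only if $R_0>1$. If $R_0\le1$, no algorithm with output in the same class achieves such a factor.*

The location of the transition is exact for SPIBB itself. Above it, we determine the exponent of the smoothed version, but only bracket that of the unsmoothed one.

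### 2.4 Other related works

The published guarantees for SPIBB and related methods bound an additive loss in the worst case (Laroche et al., 2019; Wienhöft et al., 2023; Sharma et al., 2024). So do the minimax bounds for offline RL (Li et al., 2024). With constant counts, these losses do not vanish with $n$, so they exceed all the values in Theorem 1. The advantage of $\Pi_{\le b}$-SPIBB has been reported experimentally (Laroche et al., 2019; Scholl et al., 2022). We know of no earlier exact exponents for planning or batch learning on sparse random MDPs with stochastic transitions.

The closest results concern random digraphs without control. The fraction $1-\nu$ is due to Grusho (1973). Addario-Berry et al. (2020) determined the diameter and the smallest stationary probability of a random $d$-out digraph. Cai and Perarnau (2020) treated general bounded degrees, and showed that the least accessible states combine a thin in-neighbourhood with an unusually light path. The term $1/\kappa$ comes from this mechanism. Formally, setting all weights in (1) to $\gamma$, or to $1/d$, recovers the two results of Addario-Berry et al.

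The number $\theta$ is the Malthusian parameter of first passage percolation with lengths $-\log w$ (see Bhamidi et al., 2017). That theory describes the best path, whereas a value function sums over all walks and maximizes over policies. Controlled walks were studied by Azar et al. (1996), and by Georgakopoulos et al. (2022), who obtain hitting times $n^{1-\Omega(1/\log d)}$ on expanders without an exact exponent. Our proofs also use loop erasure (Lawler and Limic, 2010) and the many-to-one formula (Shi, 2015).

## 3. Consequences for the Benchmark

We take $A=K=4$ and $\gamma=0.95$, as in Laroche et al. (2019). The numbers below are rounded solutions of the equations of Section 2.

### 3.1 How hard is the benchmark?

For $\Pi'=\Pi$, the first equation of (1) reads
$$96\cdot0.95^{\theta}=(\theta+1)(\theta+2)(\theta+3),$$
so $1/\theta\approx0.41$. The second gives $1-\kappa\approx6\cdot10^{-6}$. The optimal value thus decays roughly as $n^{-0.41}$ for a typical goal and as $n^{-1.41}$ for the hardest reachable one.

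The hardest-goal exponent is realized at the end of corridors with a single entrance. Their frequency is governed by $d\nu\approx2\cdot10^{-6}$, so one should not expect to see them among a few dozen states.

With exactly ten samples per pair and $N_\wedge\le10$, the best exponent for a learner is $1/\bar\theta\approx0.44$. Unsmoothed SPIBB has an exponent between this value and $1-s/\hat\theta\approx0.45$.

### 3.2 How much data does SPIBB need?

Let the baseline be uniform and the counts be i.i.d. Poisson with mean $\lambda$. Put $f=\mathbb P(N\ge N_\wedge)$ and $g=\mathbb E[\phi(N)\mathbf 1\{N\ge N_\wedge\}]$. In each case below, $R_0$ increases with $\lambda$ from $0$ to $\gamma A$, and crosses 1 at a unique $\lambda_c$.

| Algorithm | $R_0$ | $\lambda_c$ for $N_\wedge=5$ | $\lambda_c$ for $N_\wedge=10$ |
|---|---|---|---|
| Basic RL | $\gamma A\,\mathbb E\phi$ | 0.8 | 0.8 |
| $\Pi_{\le b}$-SPIBB | $\gamma(\mathbb E\phi+(A-1)g)$ | 2.9 | 5.9 |
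| $\Pi_b$-SPIBB | $\gamma(\mathbb E\phi+(A-1)fg)$ | 3.9 | 7.7 |

The last row has an extra factor $f$ because $\Pi_b$ needs two non-bootstrapped actions in a state before it can change anything there. One suffices for $\Pi_{\le b}$. For instance, with $N_\wedge=10$ and $\lambda=7$, $\Pi_{\le b}$-SPIBB is polynomially better than every algorithm with output in $\Pi_b$.

As $N_\wedge\to\infty$, both SPIBB thresholds diverge, so $\mathbb E\phi\to1$ and $f-g\to0$. The critical fraction of non-bootstrapped pairs therefore tends to $\frac{1-\gamma}{\gamma(A-1)}\approx1.8\%$ for $\Pi_{\le b}$, and to its square root, about $13\%$, for $\Pi_b$.

### 3.3 Can a good baseline be ignored?

The table favours Basic RL because the uniform baseline knows nothing about the goal. Consider instead an informed baseline with performance at least $\eta$ times the optimum, for a fixed $\eta>0$. By Theorem 1(a) and symmetry among goals, its mean performance is at least $n^{-1/\theta-o(1)}$.

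For $\Pi'=\Pi$ we have $\theta>1$. Jensen's inequality and the omission of unobserved edges give $m_{\bar w}(\theta)<m_w(\theta)=1$, hence $\bar\theta<\theta$. So for every fixed $\lambda$, any algorithm that uses only the Poisson dataset and the goal is polynomially worse than the informed baseline.

## 4. Conclusion and Future Work

We determined how the value of a sparse random goal-reaching MDP scales with its size. A constant number of samples per pair can improve an uninformed baseline by a polynomial factor, and SPIBB does so exactly when the reproduction number (2) exceeds one.

Our learning results concern mean performance for a fixed goal, with counts and a baseline that are independent of the transitions. The original experiments use the hardest goal, trajectory data and baselines derived from the optimal policy, and they also measure conditional value at risk. These extensions remain open, as does the exact exponent of unsmoothed SPIBB above the transition.

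## A. Proofs

### A.1 Notations for the proofs

The *mark* of a state consists of its baseline probabilities, its counts, and the numbers $p(e),k(e)$ of its edges. Its *record* consists of its mark and the heads of its edges. Records are i.i.d., and heads are independent of marks. A *weight* is a function $u(e)\in[0,\gamma]$ of the index $(a,i)$ and of the mark of the state that $e$ leaves.

A *walk* is a sequence of consecutive edges, and a *path* is a walk that visits no state twice. Its weight $u(\Gamma)$ is the product of its edge weights. The empty path has weight 1.

For a model $p'\in\{p,\hat p,\bar p\}$, put $w'=\gamma cp'$ and
$$V'(x,y)=\max_{\pi\in\Pi'}\mathbb E^{\pi,p'}_x[\gamma^{\tau_y}],$$
where $\tau_y$ is the hitting time of $y$. We write $V$ when $p'=p$. These values differ from performances by the constant factor $\gamma$, which we ignore.

Some policy in $\Pi'$ meets all the caps along any given path. Hence
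$$V'(x,y)\ge w'(\Gamma)\quad\text{for every path }\Gamma\text{ from }x\text{ to }y.\tag{3}$$
A path of length $\ell$ between given endpoints has $\ell-1$ inner states and prescribes $\ell$ heads. So, if $x\ne y$, $q>0$ and $m_u(q)<1$,
$$\mathbb E\sum_{\text{paths }\Gamma:x\to y}u(\Gamma)^q\le\frac1n\sum_{\ell\ge1}m_u(q)^\ell=O(1/n).\tag{4}$$

### A.2 From values to paths

**Lemma 1 (Loops are negligible).** *Fix $\delta,D>0$. With probability $1-O(n^{-D})$, the following holds for all $x\ne y$ and all numbers $v(e)\ge0$ that sum to at most $\gamma$ at each state. The walks from $x$ that end at their first visit to $y$ have total $v$-weight at most*
$$n^\delta\sum_{\text{paths }\Gamma:x\to y}v(\Gamma)+n^{-D}.$$

*Proof.* Let $L=\lceil D\log n/\log(1/\gamma)\rceil$. Since $v/\gamma$ is substochastic, the walks longer than $L$ contribute at most $\gamma^L\le n^{-D}$.

Group the other walks by their loop erasure $\Gamma$. Each is obtained from $\Gamma$ by inserting a closed walk at each state before $y$. The group therefore weighs at most $v(\Gamma)\prod_z(1-r_z)^{-1}$, where $z$ ranges over these at most $L$ states and $r_z$ is the total weight of the first-return walks at $z$.

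Call a cycle *short* if it has fewer than $h$ edges. We always have $r_z\le\gamma$, and $r_z\le\gamma^h$ if $z$ is on no short cycle. Choose the constant $h$ so that $(1-\gamma^h)^{-L}\le n^{\delta/2}$ for large $n$.

The expected number of short cycles is at most $d^h$. The probability that $r$ vertex-disjoint ones exist is thus at most $d^{hr}/r!$. This is $n^{-\omega(1)}$ for $r=\lceil\xi\log n\rceil$ and any fixed $\xi>0$.

Outside this event, a maximal disjoint family of short cycles covers at most $rh$ states. Every state on a short cycle is reachable from that family in fewer than $h$ steps, so there are at most $rhd^h$ such states. For small $\xi$, their factors multiply to at most $(1-\gamma)^{-rhd^h}\le n^{\delta/2}$. ∎

**Lemma 2 (Few heavy paths).** *Let $u$ be a weight and let $q>0$ satisfy $m_u(q)<1$. Put $\epsilon=n^{-1/q}$, and call a path heavy if $u(\Gamma)\ge\epsilon$. For each $D$ there is a constant $J$ such that, with probability $1-O(n^{-D})$, no ordered pair of states is joined by more than $J$ heavy paths.*

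*Proof.* Choose $q'\in(0,q)$ with $m_u(q')<1$. Heavy paths have at most $L=O(\log n)$ edges.

Fix $x\ne y$, and start with the subgraph that has these two states and no edges. While some heavy path from $x$ to $y$ has an edge outside the subgraph, add an *ear*: the portion of that path from its first such edge to the next state already in the subgraph. Each ear is heavy, and all its edges and inner states are new.

We bound the expected number of sequences of $r$ ears. An ear with $j$ inner states has at most $(rL+2)^2$ choices of endpoints, $d$ choices of first edge, and $n^j$ choices of inner states. Its heads are as prescribed with probability $n^{-j-1}$. The indicator that it is heavy is at most $\epsilon^{-q'}\prod u(e)^{q'}$, where the product omits the first edge. Taking expectations and summing over the edges leaving the inner states turns this bound into $\epsilon^{-q'}m_u(q')^j$.

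Different ears involve different heads, and these products involve different marks, so the bounds multiply. After summing over each $j$, the expected number is at most
$$\big[C(rL+2)^2\,n^{q'/q-1}\big]^r.$$
This is $O(n^{-D-2})$ for a large constant $r$.

By a union bound, the construction stops with fewer than $r$ ears for every pair. The resulting subgraph contains all heavy paths from $x$ to $y$, and at most $r$ of its states have more than one outgoing edge. A path from $x$ to $y$ is determined by its choices at these states, so $J=d^r$ suffices. ∎

Let $H(x,y)$ be the total weight of the heavy paths from $x$ to $y$, with $H(y,y)=1$. If $q\ge1$, heavy paths satisfy $u(\Gamma)\le\epsilon^{1-q}u(\Gamma)^q$. Then (4) gives
$$\mathbb EH(x,y)=O(\epsilon^{1-q}/n)=O(\epsilon)\qquad(x\ne y).\tag{5}$$

**Lemma 3 (Upper bound for all policies).** *Take $u=w'$ in Lemma 2 and fix $\delta,D>0$. With probability $1-O(n^{-D})$,*
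$$V'(x,y)\le n^\delta\big(H(x,y)+\epsilon\big)\quad\text{for all }x\ne y.$$
*If $q\ge1$, then also $\mathbb EV'(x,y)=O(n^\delta\epsilon)$.*

*Proof.* For $\pi\in\Pi'$, put $v(e)=\gamma\pi(a|x)p'(e)\le w'(e)$. A path to $y$ that is not heavy splits into a prefix, one edge, and its longest heavy suffix, which may be empty. The edge and the suffix together weigh less than $\epsilon$.

By Lemma 2, each prefix has at most $dJ$ such continuations. All walks from $x$ together have $v$-weight at most $1/(1-\gamma)$. Therefore
$$\sum_{\text{paths }\Gamma:x\to y}v(\Gamma)\le H(x,y)+\frac{dJ\epsilon}{1-\gamma}.$$
We may assume $D\ge1/q$. Lemma 1, applied with $\delta/2$, gives the first claim. The second follows from (5) and $V'\le1$. ∎

**Lemma 4 (Many-to-one estimate).** *Let $u$ be a weight, let $\alpha(e)\ge0$ be a function of the edge index and the mark, and let $s\in\mathbb R$. Suppose that*
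$$\mathbb E\sum_{e:\,u(e)>0}\alpha(e)u(e)^s=1,\qquad \mu:=\mathbb E\sum_{e:\,u(e)>0}\alpha(e)u(e)^s\log\frac1{u(e)}<\infty.$$
*Fix $\zeta>0$. For all small $\epsilon$, there is $\ell=O(\log(1/\epsilon))$ such that the paths of length $\ell$ from the root of the $d$-ary tree with i.i.d. marks satisfy*
$$\mathbb E\sum_\Gamma\alpha(\Gamma)\,\mathbf 1\{\epsilon^{1+\zeta}\le u(\Gamma)\le\epsilon\}\ \ge\ \tfrac12\min\big(\epsilon^{-s},\epsilon^{-s(1+\zeta)}\big).$$

*Proof.* The first identity defines a probability law for $\log(1/u)$, with mean $\mu>0$. Let $Y$ be a sum of $\ell$ independent variables with this law. The left side equals
$$\mathbb E\big[e^{sY};\ \log(1/\epsilon)\le Y\le(1+\zeta)\log(1/\epsilon)\big].$$
Take $\ell=\lfloor(1+\zeta/2)\log(1/\epsilon)/\mu\rfloor$ and apply the weak law of large numbers. ∎

### A.3 Optimal performance

We explore the MDP from $x_0$, ignoring the goal. At each step we *process* a discovered state, chosen using only past information. This reveals its record and discovers its heads. Whatever the rule, the revealed records form an i.i.d. sequence. We extend this sequence independently after the exploration ends.

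Let $d_u$ be the expected number of edges of a state with $w(e)\ge u$. The following facts hold whp for any fixed $u\ge0$, $\xi>0$ and interval of weights.

- **(E1)** For all $j\le n$, the edges of weight at least $u$ in the first $j$ records have $n(1-e^{-d_uj/n})+O(n^{2/3})$ distinct heads.
- **(E2)** For all $\log n\le j\le n/\log n$, the number of edges in the first $j$ records with weight in the interval is within $\xi j$ of its mean. Moreover, at most $\xi j$ edges in these records repeat an earlier head.

They follow from McDiarmid's inequality and Chernoff bounds, with a union bound over $j$.

Let $W(z)$ be the largest $w$-weight of a path from $x_0$ to $z$, and let $S(v)=\{z:W(z)\ge v\}$. Dijkstra's rule processes states in decreasing order of $W$. Under this rule, each $S(v)$ is an initial segment of the exploration.

**Lemma 5 (Growth).** *For every small $\delta>0$, whp $|S(n^{-1/\theta-\delta})|\ge(1-\nu-\delta)n$.*

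*Proof.* The ball of depth $\lceil\log_d\log n\rceil$ around $x_0$ has $O(\log n)$ edges. Since $\mathbb P(w(e)<u)=O(u)$, whp it is a tree whose edge weights are all at least $(\log n)^{-2}$. Thus $|S(n^{-\delta})|\ge\log n$.

Fix $\theta'\in(0,\theta)$, so that $m_w(\theta')>1$. Let $\mu_i$ be the expected number of edges of a state with weight in $[\beta^i,\beta^{i-1})$. For $\beta<1$ close to 1 and $I$ large,
$$\sum_{i=1}^I\mu_i\beta^{i\theta'}>1.$$
Put $F_t=|S(n^{-\delta}\beta^t)|$. The edges in the $i$-th interval that leave the first $F_{t-i}$ states lead into $S(n^{-\delta}\beta^t)$. So, for $t\ge I$ with $F_{t-1}\le n/\log n$, (E2) gives
$$F_t\ge\sum_{i=1}^I(\mu_i-\xi)F_{t-i}-\xi F_{t-1}.$$
Since $F_t$ is nondecreasing, $(1+(I+1)\xi)F_t\ge\sum_i\mu_iF_{t-i}$. For small $\xi$, induction yields $F_t\ge\beta^{-\theta'(t-I)}$ in this range. Hence
$$|S(\beta^{I+1}n^{-\delta-1/\theta'})|>n/\log n.$$

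Finally, let $z_0=1-\nu-\delta$. As $d_u\to d$ when $u\to0$, we can fix $u>0$ with $1-e^{-d_uz_0}>z_0$. By concavity and (E1), there is a constant $\xi'>0$ such that $|S(uv)|\ge(1+\xi')|S(v)|$ whenever $n/\log n\le|S(v)|\le z_0n$. After $O(\log\log n)$ such steps, which cost a factor $n^{-o(1)}$ in weight, the size exceeds $z_0n$. Since $\delta$ and $\theta-\theta'$ are arbitrarily small, the lemma follows. ∎

**Proof of Theorem 1(a).** If $j$ states are reachable, the first $j$ records have at least $j-1$ distinct heads. Since $1-e^{-dz}<z$ for $z>1-\nu$, (E1) with $u=0$ shows that at most $(1-\nu+o(1))n$ states are reachable. Lemma 5 gives the matching lower bound. With (3), it also gives the lower bound on the value.

For the upper bound, take $\theta<q'<q$. By (4),
$$\mathbb E|S(n^{-1/q})|=O(n^{q'/q})=o(n).$$
Outside this set, $H(x_0,\cdot)=0$. By Lemma 3, whp
$$|S(n^{-1/q})|=o(n),\qquad V(x_0,z)\le n^{\delta-1/q}\ \text{ for all }z\notin S(n^{-1/q}).\tag{6}$$
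Let $q\downarrow\theta$ and $\delta\downarrow0$. ∎

**Proof of Theorem 1(b), lower bound.** Fix $\kappa'\in(0,\kappa)$, and $\delta$ small enough that $b:=(\nu+\delta)\,m_w(-\kappa')<1$. Run Dijkstra's rule until exactly $S=S(n^{-1/\theta-\delta})$ has been processed. The records of the complement $T$ are still i.i.d., and whp $|T|\le(\nu+\delta)n$.

Consider the nonempty paths that start in $S$ and have all their other states in $T$. On the event just mentioned, the conditional expectation of $\sum w(\Gamma)^{-\kappa'}$ over these paths is at most
$$\sum_{e\text{ leaving a state of }S}w(e)^{-\kappa'}\ \sum_{j\ge0}b^j.$$
Extending the first sum to all edges shows that this has expectation $O(n)$. By Markov's inequality, whp all these paths weigh at least $(n\log n)^{-1/\kappa'}$.

Every reachable $y\in T$ is the end of such a path. Prepend a heaviest path from $x_0$ and erase loops, which can only increase the weight. By (3), every reachable goal satisfies
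$$V(x_0,y)\ge n^{-1/\theta-\delta}(n\log n)^{-1/\kappa'}.$$
Let $\delta\downarrow0$ and $\kappa'\uparrow\kappa$. ∎

**Proof of Theorem 1(b), upper bound.** Fix a small $\zeta>0$ and put $\epsilon=n^{-(1-2\zeta)/\kappa}$.

*Step 1: light paths in a thinned tree.* Keep each edge of the marked $d$-ary tree independently with probability $\nu$. Apply Lemma 4 with $u=w$, $\alpha=\nu$ and $s=-\kappa$. The mean $\mu$ is finite because $\kappa<1$. We obtain $\ell=O(\log n)$ such that the number $Z$ of kept paths of length $\ell$ from the root with weight in $[\epsilon^{1+\zeta},\epsilon]$ satisfies
$$\mathbb EZ\ge\tfrac12\epsilon^{\kappa(1+\zeta)}\ge\tfrac12n^{-1+\zeta}.$$
Given that one path is counted, the expected number of kept paths of length $\ell$ is at most $\sum_{j\ge0}(d\nu)^j$. Hence $\mathbb EZ^2\le\mathbb EZ/(1-d\nu)$, and $\mathbb P(Z\ge1)=\Omega(n^{-1+\zeta})$.

*Step 2: embedding many trees.* Fix a small $\xi>0$ and run Dijkstra's rule for $j_0=\lfloor(1-\nu-\xi)n\rfloor$ steps. By (E1), whp $\Omega(n)$ states are discovered but unprocessed, and $(\nu e^{d\xi}+o(1))n$ are undiscovered. Choose $\lfloor n/\log n\rfloor$ of the former as roots.

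From each root in turn, process states down to depth $\ell$, continuing only along *kept* edges. An edge whose head is undiscovered is kept with probability $\nu n/M$, where $M$ is the current number of undiscovered states. Other edges are not kept.

As long as $M\ge\nu n$, each edge is kept with conditional probability exactly $\nu$. The trees then coincide with independent copies of the root component in Step 1, cut at depth $\ell$. These copies have expected total size $O(n/\log n)$, so whp $M$ stays above $\nu n$. Thus whp at least $n^{\zeta/2}$ trees contain a path of length $\ell$ from the root with weight at most $\epsilon$. Choose one in each and call it a *corridor*. Corridors are vertex-disjoint.

*Step 3: a corridor with no side entrance.* Finish the exploration in order of discovery. Call an edge *repeated* if it is revealed after step $j_0$ and its head was already discovered. By part (a), whp there are at most $2d\xi n$ such edges.

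Condition on the whole exploration except the heads of the repeated edges. These heads did not influence the exploration. They are therefore independent, and each is uniform on a set of at least $n/2$ states. The $\ell$ non-root states of a given corridor receive none of them with probability at least
$$(1-2\ell/n)^{2d\xi n}\ge e^{-5d\xi\ell}\ge n^{-\zeta/4},$$
if $\xi$ is small enough. For two disjoint corridors these events are negatively correlated, because $1-t-t'\le(1-t)(1-t')$ for $t,t'\ge0$. By Chebyshev's inequality, whp some corridor receives none.

Let $z$ and $y$ be its first and last states. Each of its non-root states has only one incoming edge from a reachable state. Every trajectory from $x_0$ to $y$ therefore ends by traversing the corridor. The expected discounted number of visits to $z$ is at most $V(x_0,z)/(1-\gamma)$. Since $z$ was not among the first $j_0$ processed states, (6) applies to it, and
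$$0<V(x_0,y)\le\frac{\epsilon\,V(x_0,z)}{1-\gamma}=O\big(n^{\delta-1/q-(1-2\zeta)/\kappa}\big).$$
Let $q\downarrow\theta$ and $\delta,\zeta\downarrow0$. ∎

### A.4 Limit of batch learning and gain of SPIBB

**Proof of Theorem 2.** Let $\mathcal F$ consist of the baseline, all counts $k(e)$, the heads of the observed edges, and the random seed of the algorithm. It determines the output $\pi$. Given $\mathcal F$, the records are independent across states, and $p(e)$ has mean $(k(e)+1)/(N(x,a)+K)$. The heads of the unobserved edges are uniform and independent of $p$.

With probability bounded away from zero, every action at $x_0$ has an unobserved edge and a count below some constant. The first step then reaches $y$ with conditional probability $\Omega(1/n)$. This proves the lower bound.

For the upper bound, fix $q>\bar\theta$ and put $\epsilon=n^{-1/q}$. Then $q>1$ and $m_{\bar w}(q)<1$. Let $\Sigma$ be the total weight of the paths from $x_0$ to $y$ under $v=\gamma\pi p$. Lemma 1 gives
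$$\gamma\,\mathbb E\rho\le n^\delta\,\mathbb E\Sigma+O(n^{-2}).$$

A path uses at most one edge from each state. Hence $\mathbb E[\Sigma|\mathcal F]$ is the total weight of the paths from $x_0$ to $y$ in the following graph.

- An observed edge keeps its head and has weight $\gamma\pi(a|x)\bar p(e)\le\bar w(e)$.
- An unobserved edge is replaced by $n$ *jumps*, one to each state, each of weight $\gamma\pi(a|x)/(n(N(x,a)+K))$.

The weights at each state sum to $\gamma$. Call a path heavy if it has no jump and its $\bar w$-weight is at least $\epsilon$, and define $H$ using $\bar w$. As in Lemma 3, split every other path into a prefix, one step, and its longest heavy suffix.

If that step is an observed edge, the step and the suffix together weigh less than $\epsilon$. If it is a jump, we use that the jumps from one given state to another weigh at most $1/n$ in total. On the event of Lemma 2 with $D=2$, which is determined by $\mathcal F$, this gives
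$$\mathbb E[\Sigma|\mathcal F]\le H(x_0,y)+\frac1{1-\gamma}\Big(dJ\epsilon+\frac1n\sum_zH(z,y)\Big).$$
Outside that event we use $\Sigma\le1$. By (5) and $1/n\le\epsilon$, we get $\mathbb E\Sigma=O(\epsilon)$. Let $q\downarrow\bar\theta$ and $\delta\downarrow0$. ∎

**Proof of Theorem 3.** We treat both models $p'\in\{\hat p,\bar p\}$ together. In both, $w'$ is positive exactly on the observed edges, and $m_{w'}(1)\ge R_0>1$. So $m_{w'}(\theta')=1$ for some $\theta'>1$. The function
$$t\mapsto\mathbb E\sum_{e:\,k(e)\ge1}w(e)\,w'(e)^t$$
decreases continuously from $R_0$ to $0$ on $[0,\infty)$. It therefore equals 1 at some $s>0$.

Fix $q>\theta'$ and a small $\zeta>0$, and define $\epsilon$ by $\epsilon^{1+\zeta}=n^{\zeta-1/q}$. Take $\ell=O(\log n)$ from Lemma 4 with $u=w'$ and $\alpha=w$.

A *candidate* $\Gamma$ is a sequence of $\ell+1$ distinct states from $x_0$ to $y$, with one edge chosen at each state before $y$. Condition on these edges having the heads that make $\Gamma$ a path. Condition also on the marks of its states, and suppose that $w'(\Gamma)\ge n^{\zeta-1/q}$. We claim that, with conditional probability $1-o(1)$, the planner gives its full cap to every action of $\Gamma$.

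Let $U(z)$ be the $\Pi'$-optimal value, in the model $p'$, of reaching the set of states of $\Gamma$ from $z$. It depends only on the records outside $\Gamma$, so the conditioning does not change its law. Without conditioning, $U(z)\le\sum_{x\in\Gamma}V'(z,x)$.

Let $e$ be an edge that leaves a state of $\Gamma$ but is not in $\Gamma$. Its head is uniform and independent of $U$. By Lemma 3,
$$\mathbb E\,U(\sigma(e))\le(\ell+1)\big(O(n^{\zeta/2-1/q})+1/n\big).$$
There are $O(\log n)$ such edges. By Markov's inequality, with probability $1-o(1)$ all of them satisfy $U(\sigma(e))<n^{\zeta-1/q}$.

Since $V'(z,y)\le U(z)$, every action that departs from $\Gamma$ then has $Q$-value less than $n^{\zeta-1/q}$ in the model. By (3), every action of $\Gamma$ has $Q$-value at least $w'(\Gamma)\ge n^{\zeta-1/q}$. It is the unique maximizer in its state and receives its cap, which proves the claim.

On this event, the trajectory $\Gamma$ contributes exactly $w(\Gamma)$ to the true value of the planned policy. Different candidates are different trajectories, so their contributions add. There are $(1-o(1))n^{\ell-1}$ choices of inner states, and each candidate is a path with probability $n^{-\ell}$. Summing over the choices of edges and using Lemma 4,
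$$\mathbb E\rho\ge\frac{1-o(1)}{2n}\,\epsilon^{-s}=n^{-1+s(1/q-\zeta)/(1+\zeta)-o(1)}.$$
Letting $q\downarrow\theta'$ and $\zeta\downarrow0$ gives $\mathbb E\rho\ge n^{-1+s/\theta'-o(1)}$. For $p'=\hat p$, this is (b).

For $p'=\bar p$, we have $\theta'=\bar\theta$. Conditioning on the counts gives $\mathbb E\sum_ew(e)\bar w(e)^t=m_{\bar w}(t+1)$ for $t>0$, so $s=\bar\theta-1$. The lower bound becomes $n^{-1/\bar\theta-o(1)}$, which matches Theorem 2 and proves (a). ∎
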